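# Limits of Pooled Losses for Generative Survival Modeling: Bias versus the Number of Generator Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

EnSurv trains a generative survival model by comparing simulated failure times with a censored record, completed by a pooled Kaplan–Meier tail. It needs no conditional censoring model, but its target is biased. We study how far this bias can be reduced by any bounded loss that uses one record, $m$ generator draws, and pooled population distributions. Bias is the largest distance from the truth of a forecast that scores at least as well as the truth. We assume a log-time hazard of at most $M$, survival probability at least $h$ at the horizon, and conditionally independent censoring with a bounded density. For each $m$, the worst-case bias has a positive lower bound common to all such losses, even if only an arbitrarily small fraction of records may be censored. The optimal bias decays exponentially in $m$, and its base tends to $(1-\sqrt h)/(1+\sqrt h)$ as $M\to\infty$. A Chebyshev-weighted hazard loss attains this base. For small $h$ and large $M$, bias $\eta\to0$ therefore costs order $h^{-1/2}\log(1/\eta)$ draws. If the loss must also separate inaccurate forecasts from the truth by a fraction $\eta^a$ of its magnitude, with $a>3$ fixed, the cost rises to order $h^{-1}\log(1/\eta)$. A simple risk-set loss attains that order.

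## 1 Introduction

A graft survival curve is most useful when it is accurate for the individual recipient. Generative models are attractive for this purpose because they can represent a conditional failure-time distribution by simulation alone. Training them on registry data is complicated by right-censoring, whose distribution is unknown and may vary between recipients.

Existing proper scores handle censoring in two main ways. The censored log-likelihood and the hazard scores described by Dawid and Musio (2014, Section 3.5) need no censoring model, but they evaluate the forecast's hazard, which a simulator does not supply. Censored engression (Jonkers et al., 2026) works with simulated times, but it uses the conditional censoring law when censoring times are only partly observed. Several shortcuts are known to fail, including the Survival-CRPS (Rindt et al., 2022) and marginal censoring weights under covariate-dependent censoring (Kvamme and Borgan, 2023).

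Our study is motivated by EnSurv (Pathak et al., 2026), which needs neither a hazard formula nor a conditional censoring law. It combines the energy score with one Kaplan–Meier (KM) tail shared by the whole cohort. Its authors identify the resulting target, bound its distance from the truth, and suggest conditional tails as a remedy. This leaves open whether a better loss could remove the distortion while keeping both simulation and pooling.

The closest general result is due to Frongillo et al. (2022). On finite outcome spaces without censoring, they show that the expected losses obtainable from $m$ draws are the polynomials of degree at most $m$ in the forecast. Hazards are ratios, so one expects an obstruction to exact propriety. That observation gives no lower bound on bias, because a sequence of losses could weight different times more and more unevenly and have no useful limit. To our knowledge, no quantitative lower bound over all such losses was available. Our contributions are as follows, under the assumptions of Section 3.

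1. We bound the worst-case bias of every bounded $m$-draw loss from below. The loss need not be convex or continuous, and it may know the pooled joint law of failure and censoring times.
2. We construct a loss whose bias is exponentially small in $m$. The bases of the upper and lower bounds agree as the hazard bound tends to infinity.
3. For a sufficiently large hazard bound, we determine the order of the number of draws needed when the loss must have a polynomial margin.

Our upper bound modifies the quadratic hazard score in Dawid and Musio (2014). Chebyshev polynomials serve a similar bias-reducing purpose in support-size estimation (Wu and Yang, 2019). The lower bounds use an approximate form of the entropy representation of Savage (1971), and the third contribution uses the square-root degree reduction that goes back to Newman and Rivlin (1976).

Section 2 gives an example, Section 3 defines the problem and the losses, and Section 4 states the results. Section 5 discusses limitations. Supporting lemmas and all proofs are in the supplementary material.

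## 2 Motivating Example: Two Risk Groups

Consider two equally large groups in which 20% and 60% of grafts fail before the horizon. Independently of everything else, half of the recipients leave follow-up before any failure occurs. The pooled KM estimate correctly converges to a failure probability of 40%. Pooled completion then targets 30% and 50% in the two groups. Neither more patients nor more draws will reduce this error of ten percentage points.

Pooled censoring weights would repair this example, but they can fail when follow-up differs between groups. We show that every repair based on a bounded loss and pooled information fails in some population, and we quantify by how much.

## 3 Methodology

### 3.1 Problem Formulation

Rescale a finite log-time window to $[0,1]$, with the horizon at $1$. At a fixed covariate profile, let $Z\sim P$ be the restricted log-failure time and let $C\sim G$ be an independent log-censoring time. We set $C=\infty$ when follow-up reaches the horizon. The record is
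$$Y=\min(Z,C),\qquad D=\mathbf 1\{Z\le C\}.$$
For a law $Q$ on $[0,1]$, write $S_Q(z)=Q([z,1])$. Fix $h,g\in(0,1)$ and $M>0$, and define classes $\mathcal P$ and $\mathcal G$ by the following conditions.

**(A1)** $P\in\mathcal P$ is a law on $[0,1]$ with $P(\{1\})\ge h$ and a density $f\le MS_P$ on $[0,1)$.

**(A2)** $G\in\mathcal G$ has a density of at most $g$ on $[0,1)$, and its remaining mass is at $\infty$.

An *$m$-draw loss* is a bounded Borel function $\ell(u_1,\dots,u_m;y,d)$. Its risk is
$$R_{P,G}(Q)=\mathbb E\,\ell(U_1,\dots,U_m;Y,D),$$
where the $U_i$ are independent draws from $Q$, independent of the record. Define
$$\beta(\ell)=\sup\big\{\|S_Q-S_P\|_2:\ R_{P,G}(Q)\le R_{P,G}(P)\big\},\qquad \beta_m=\inf_\ell\beta(\ell).$$
The supremum is over $P\in\mathcal P$, $G\in\mathcal G$ and all laws $Q$ on $[0,1]$. Thus $\beta(\ell)$ is the worst error of a population risk minimizer over any model family containing the truth.

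For EnSurv with pooled-completion law $P^*$, Proposition 1 of Pathak et al. (2026) gives
$$R_{P,G}(Q)-R_{P,G}(P)=\|S_Q-S_{P^*}\|_2^2-\|S_P-S_{P^*}\|_2^2 .$$
In that case $\beta(\ell)$ equals the worst pooling distortion $\|S_{P^*}-S_P\|_2$ up to a factor of two.

A *pooled objective* chooses its $m$-draw loss as an arbitrary function of the profile $x$, the law of the covariates $X$, and the pooled joint law of $(Z,C)$. This includes the population versions of pooled KM completion and pooled censoring weights.

### 3.2 Loss Formulation

Put $z_k=k/K$ and $I_k=[z_k,z_{k+1})$ for $0\le k<K$. For a forecast $Q$, let $s_k=S_Q(z_k)$ and $\mu_k=Q(I_k)/s_k$, with $\mu_k=0$ if $s_k=0$. Given a polynomial $w$ of degree at most $m$ that is divisible by $s^2$, consider the score
$$K\sum_{k=0}^{K-1}w(s_k)\Big[\mathbf 1\{Y\ge z_k\}\mu_k^2-2\,\mathbf 1\{Y\in I_k,D=1\}\mu_k\Big].\tag{1}$$
Each summand is a polynomial of degree at most $m$ in $Q(I_k)$ and $s_k$. Each monomial is the expectation of a product of indicators of distinct draws. Hence (1) is the expectation, over the draws, of an $m$-draw loss.

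For $w(s)=\mathbb P\{\mathrm{Bin}(m,s)\ge2\}$, there is a simple implementation. Let $N_k$ count the draws in $I_k$, and let $V_k$ count those at or after $z_k$. Since $N_k\mid V_k\sim\mathrm{Bin}(V_k,\mu_k)$, we may use the *risk-set loss*
$$K\sum_{k:V_k\ge2}\left[\mathbf 1\{Y\ge z_k\}\frac{N_k(N_k-1)}{V_k(V_k-1)}-2\,\mathbf 1\{Y\in I_k,D=1\}\frac{N_k}{V_k}\right].\tag{2}$$

The *Chebyshev loss* uses the Chebyshev polynomial $T_{m-2}$, with $h'=h(1-1/m)$ and
$$w(s)=\frac1W\int_0^s u\,T_{m-2}\!\left(\frac{1+h'-2u}{1-h'}\right)du,\tag{3}$$
where $W$ is chosen so that $w(h')=1$. Neither loss requires an estimated nuisance function.

## 4 Theoretical Properties

We first show that pooled information cannot help in the worst case. We then bound $\beta_m$ from both sides and examine the cost of a margin requirement. Throughout,
$$\rho(h)=\frac{1-\sqrt h}{1+\sqrt h}.$$

**Proposition 1 (Reduction of pooled objectives).** *There are laws $P_0,G_0$, a covariate law on four profiles, and a profile $x_0$ of positive probability, all depending only on $h,M,g$, with the following property. Every $(P,G)\in\mathcal P\times\mathcal G$ is the pair of conditional laws at $x_0$ in a population with that covariate law, in which $Z\perp C\mid X$, all profiles satisfy (A1)–(A2), and $(Z,C)\sim P_0\otimes G_0$.*

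A pooled objective uses the same loss at $x_0$ in all these populations. The lower bounds below therefore apply to it at that profile. Failure and censoring are even marginally independent here, so the pooled KM curve is consistent for marginal survival.

**Theorem 1 (Lower bound for every loss).** *There are $\varrho=\varrho(h,M)\in(0,1)$ and $c>0$, independent of $m$, such that the following holds. For every $m\ge1$ and every $m$-draw loss, some $P,Q\in\mathcal P$ and $G\in\mathcal G$ satisfy*
$$R_{P,G}(Q)\le R_{P,G}(P),\qquad |S_Q(z)-S_P(z)|\ge c\,m^{-6}\varrho^m\quad\text{for all }z\in[\tfrac12,1].$$
*Any prescribed $\varrho\in(0,\rho(h))$ can be used when $M\ge M_0(h,\varrho)$.*

The constant $c$ does not depend on the loss or its magnitude, and the censoring level $g$ affects only $c$. EnSurv's population risk is that of a two-draw loss, however many draws are averaged in training. No change of bounded kernel or pooled completion rule can therefore take its worst-case bias below $\beta_2>0$.

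**Theorem 2 (Attainment).** *There is $c'=c'(h,M,g)$ such that, for all sufficiently large $m$ and a suitable $K$, the Chebyshev loss satisfies*
$$R_{P,G}(Q)\le R_{P,G}(P)\quad\Longrightarrow\quad\|S_Q-S_P\|_\infty\le c'm^4\rho(h)^m$$
*for all $P\in\mathcal P$, $G\in\mathcal G$ and all laws $Q$ on $[0,1]$. Together with Theorem 1, this gives*
$$\lim_{M\to\infty}\liminf_{m\to\infty}\beta_m^{1/m}=\lim_{M\to\infty}\limsup_{m\to\infty}\beta_m^{1/m}=\frac{1-\sqrt h}{1+\sqrt h}.\tag{4}$$

Since $\log\{1/\rho(h)\}\sim2\sqrt h$ as $h\to0$, about $\log(1/\eta)/(2\sqrt h)$ draws are necessary and sufficient for a small bias $\eta$, when $h$ is small and $M$ is large.

A correct population ranking is of little use if the risk differences are too small to estimate. For $a>0$, let $m_a(\eta)$ be the least $m$ for which some nonzero $m$-draw loss satisfies
$$R_{P,G}(Q)-R_{P,G}(P)\ge\eta^a\|\ell\|_\infty\quad\text{whenever }P\in\mathcal P,\ G\in\mathcal G,\ \|S_Q-S_P\|_2\ge\eta.\tag{5}$$
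By Hoeffding's inequality, (5) allows a given inaccurate forecast to be ranked below the truth, with any fixed confidence, from $O(\eta^{-2a})$ records.

**Theorem 3 (Losses with a polynomial margin).** *Let $a>3$ and $M\ge M_1(h,a)$. For all sufficiently small $\eta$,*
$$\frac{1-h}{9(a+1)h}\log\frac1\eta\ \le\ m_a(\eta)\ \le\ \frac1h\log\frac1\eta .$$
*The risk-set loss (2) gives the upper bound, which holds for every $M$.*

**Remark.** For small $h$, the saving from $1/h$ to $1/\sqrt h$ is incompatible with a margin of fixed polynomial order. Among losses with such a margin, computing hazards from a simulated risk set uses the optimal order of draws.

## 5 Discussion

Under (A1)–(A2), no bounded pooled objective with a fixed number of draws can make the worst-case bias arbitrarily small. Additional draws reduce it exponentially when the loss uses them jointly. Averaging a pairwise score over those draws reduces only simulation noise.

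### Limitations and Future Directions

We identify the exact base only in the limit $M\to\infty$. Some condition on $M$ is needed, since Theorem 2 applies with $e^{-M}$ in place of $h$ when $e^{-M}>h$. The exact base at fixed $M$ remains open. Our constants are not optimized and do not estimate the bias in any particular registry.

The criterion $\beta$ ranges over all correctly specified families. We make no claim about minimizers in one given network family or over all distributions. Conditional nuisance models, iterated completion, unbounded losses and losses coupling several records are outside our scope. Finally, our losses are piecewise constant in the draws and would need smoothing for backpropagation. We have not evaluated them numerically.

## References

Dawid, A. P. and Musio, M. (2014). Theory and applications of proper scoring rules. *Metron* 72, 169–183.

Frongillo, R., Kimpara, D. and Waggoner, B. (2022). Proper losses for discrete generative models. arXiv:2211.03761.

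Jonkers, J., Van Wallendael, G., Duchateau, L. and Van Hoecke, S. (2026). Proper scoring rules for right-censored survival data. arXiv:2606.06393.

Kvamme, H. and Borgan, Ø. (2023). The Brier score under administrative censoring: problems and a solution. *Journal of Machine Learning Research* 24(2), 1–26.

Newman, D. J. and Rivlin, T. J. (1976). Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae* 14, 451–455.

Pathak, R., Koley, T., Basak, S., Bandyopadhyay, D. and Chakraborty, T. (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

Rindt, D., Hu, R., Steinsaltz, D. and Sejdinovic, D. (2022). Survival regression with proper scoring rules and monotonic neural networks. *PMLR* 151, 1190–1205.

Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.

Savage, L. J. (1971). Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association* 66, 783–801.

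Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

---

# Supplementary Material

## A Additional Theoretical Results

Proposition S.1 supplies both upper bounds. Lemmas S.1 and S.2 supply both lower bounds. The lemmas show that a loss with very small bias must be far more sensitive to early failures than to late ones. Repeating this comparison backward in time eventually contradicts boundedness.

The notation $\lesssim$ hides constants depending only on $h,M,g$ and the construction parameters $\varepsilon,J$ below. We use three classical facts about a polynomial $f$ of degree at most $n$ (Rivlin, 1990; Trefethen, 2013, Theorem 8.1).

**(P1)** Markov's inequality: $\max_{[0,1]}|f'|\le2n^2\max_{[0,1]}|f|$.

**(P2)** For $0<\theta<1$, we have $|f(0)|\le T_n\big(\frac{1+\theta}{1-\theta}\big)\max_{[\theta,1]}|f|$, and
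$$\tfrac12\rho(\theta)^{-n}\le T_n\Big(\frac{1+\theta}{1-\theta}\Big)\le\rho(\theta)^{-n}\le\Big(\frac4{1-\theta}\Big)^n.$$

**(P3)** If $f(s)=\sum_i f_iT_i(2s-1)$ and $|f|\le F$ on the complex ellipse $|s|+|1-s|\le\cosh t$, then $|f_i|\le2Fe^{-it}$.

**Proposition S.1 (Excess risk).** *Let $0<h'<h$. Suppose that the weight $w$ in (1) is nondecreasing on $[0,h']$, and that $\frac12\le w\le2$ and $|w'|\le\Lambda$ on $[h',1]$. For $P\in\mathcal P$, $G\in\mathcal G$ and any $Q$, put $\Delta=\|S_Q-S_P\|_\infty$. Then*
$$R_{P,G}(Q)-R_{P,G}(P)\ge c_1(h-h')^2\Delta^2-c_2(\Lambda\Delta+K^{-2}),$$
*where $c_1,c_2>0$ depend only on $h,M,g$.*

### A.1 The Lower-Bound Family

Choose $\varepsilon\in(0,\frac14]$ and an integer $J\ge0$ such that, with $N=\lceil\varepsilon^{-1}\log(1/h)\rceil$,
$$h\le(1-\varepsilon)^5,\qquad16(JN+2)\varepsilon\le M.\tag{S.1}$$
This is possible for every $M>0$ by taking $J=0$ and $\varepsilon$ small. Put $k_*=1+JN$ and $h_\varepsilon=h/(1-\varepsilon)^4\le1-\varepsilon$. Let $\varepsilon_j=\varepsilon$ for $1\le j\le k_*$, and $\varepsilon_{k_*+i}=2^{-i}\varepsilon$ for $i\ge1$.

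By (S.1), we can place disjoint intervals
$$\cdots<E_3<F_3<E_2<F_2<E_1$$
in $[0,\frac12)$, with $E_j$ and $F_j$ of length $4\varepsilon_j/M$. Indices run backward in time. Failures will occur in the $E_j$ and censoring in the $F_j$.

Identify a probability vector $p=(p_0,p_1,\dots)$ with the law having an atom $p_0$ at $1$ and mass $p_j$ spread uniformly on $E_j$. Its survival function equals $p_0$ on $[\frac12,1]$. Write
$$\sigma_j(p)=p_0+\dots+p_j,\qquad\lambda_j(p)=p_j/\sigma_j(p).$$
If $p_0\ge h$ and $\lambda_j\le2\varepsilon_j$ for all $j\ge1$, then $p\in\mathcal P$. Indeed, on $E_j$ the density is at most $M\sigma_j/2$ and survival is at least $\sigma_j/2$. We work in the convex set
$$\mathcal K=\big\{p:\ p_0\ge h/(1-\varepsilon),\ \ \lambda_1\ge\varepsilon/2,\ \ \lambda_j\le\varepsilon_j\text{ for all }j\ge1\big\}.$$

Fix an $m$-draw loss and put $B=\|\ell\|_\infty$. Let $\alpha_i(q)$ be the expected loss of forecast $q$ when $D=1$ and $Y$ is uniform on $E_i$, with $Y=1$ for $i=0$. For $j\ge2$, let $\psi_j(q)$ be the expected loss when $D=0$ and $Y$ is uniform on $F_j$. Set $\psi_1=\alpha_0$.

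Conditioning on the cells containing the draws shows that these functions are homogeneous polynomials of degree $m$. They extend to complex summable $q$, with
$$|\alpha_i(q)|,\ |\psi_j(q)|\le B\|q\|_1^m.\tag{S.2}$$
With $\pi_j=4g\varepsilon_j/M$, define for $j\ge1$
$$L^j_p(q)=\sum_{i\ge j}p_i\alpha_i(q)+\sigma_{j-1}(p)\psi_j(q),\qquad R^j_p=(1-\pi_j)L^1_p+\pi_jL^j_p.$$
Then $R^1=L^1$ is the risk without censoring. For $j\ge2$, $R^j$ is the risk when the censoring density is $g\mathbf 1_{F_j}$. All these censoring laws belong to $\mathcal G$.

### A.2 Consequences of a Small Bias

Let $\delta>0$ satisfy $\zeta:=32m^2\delta/\varepsilon\le h/2$. Throughout this subsection and in both lemmas, assume:

**(H)** $R^j_p(q)>R^j_p(p)$ for all $j$ and all vectors $p,q\in\mathcal P$ with $|q_0-p_0|\ge\delta$.

Let $v=e_1-e_0$, where the $e_i$ are coordinate vectors. For a function $F$ of the forecast, write
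$$\bar F(q)=\tfrac12\{F(q+2\delta v)+F(q-2\delta v)\}.$$
Since $\delta\le\varepsilon h/(64m^2)$, both $q\pm2\delta v$ lie in $\mathcal P$ when $q\in\mathcal K$. Applying (H) to both gives
$$\bar R^j_p(q)>R^j_p(p)\qquad\text{for }p,q\in\mathcal K\text{ with }|q_0-p_0|\le\delta.\tag{S.3}$$
In particular, $\chi^j(p):=\bar R^j_p(p)-R^j_p(p)$ lies in $(0,2B]$. Let $\chi_\infty$ be its supremum over $j$ and $p\in\mathcal K$.

We next choose a base point. Take $j$ and $p$ with $\chi^j(p)\ge\chi_\infty/2$. On the segment from $(1-\varepsilon)e_0+\varepsilon e_1\in\mathcal K$ to $p$, the function $\chi^j$ is a polynomial of degree at most $m+1$. By (P2), some $p^*$ in the initial fraction $\varepsilon$ of this segment satisfies
$$\sigma_1(p^*)\ge1-\varepsilon,\qquad\chi_\infty\le2(4/\varepsilon)^{m+1}\chi^j(p^*).\tag{S.4}$$
For $k\ge1$, let $\mathcal K_k=\{p\in\mathcal K:p_i=p_i^*\text{ for all }i>k\}$. These convex sets increase with $k$. Define
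$$\kappa_k=\sup_{j\ge1;\ p,q\in\mathcal K_k}|R^j_p(q)-R^j_p(p)|\le2B,\qquad\chi_k=\sup_{j\ge1;\ p\in\mathcal K_k}\chi^j(p).$$
For a segment $p^t=(1-t)p+tq$, define the *diagonal derivative*
$$\gamma(t)=\partial_u\bar R^j_{p^t}(p^u)\big|_{u=t}.$$
Let $\Gamma_k$ be the supremum of $|\gamma(t)|$ over $j\ge1$, $p,q\in\mathcal K_k$ and $t\in[0,1]$.

**Lemma S.1 (Approximate stationarity).** *For all $j$ and $p,q\in\mathcal K_k$,*
$$|\bar R^j_p(q)-R^j_p(q)|\le\zeta^2\kappa_k.\tag{S.5}$$
*In particular, $0<\chi_k\le\zeta^2\kappa_k$. Moreover, $\Gamma_k\le65m^2\varepsilon^{-1}\sqrt{\chi_k\kappa_k}$.*

**Lemma S.2 (Comparison of early and late times).** *Let $1\le k<k'$ and*
$$\max\Big\{h_\varepsilon,\prod_{k<i\le k'}(1-\varepsilon_i)\Big\}\le\theta<1.$$
*Put $A_k=c_3m^4k/\varepsilon_{k+1}$, where $c_3=c_3(h,M,g,\varepsilon)$ is sufficiently large. Then*
$$\kappa_k\le A_k\,\rho(\theta)^{-m}\sqrt{\chi_{k'}\kappa_{k'}},\tag{S.6}$$
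*and, for every integer $n\ge0$,*
$$\kappa_k\le A_k\,\rho(\theta)^{-n}\Big\{\sqrt{\chi_{k'}\kappa_{k'}}+Be^{-n^2/(2m)}\Big\}.\tag{S.7}$$

## B Mathematical Proofs

### B.1 Proof for Proposition 1

Let $P_0$ have constant density $f_0=\frac12\min(1-h,Mh)$ on $[0,1)$, with its remaining mass at $1$. Let $G_0$ have density $g/2$ on $[0,1)$, with its remaining mass at $\infty$. Put $r=f_0/M\le\frac12$ and
$$P'=\frac{P_0-rP}{1-r},\qquad G'=\frac{G_0-rG}{1-r}.$$
The density of $P'$ lies in $[0,2f_0]$. Hence $P'(\{1\})\ge h$, and its hazard is at most $2f_0/h\le M$. The density of $G'$ lies in $[0,g]$. Thus $P'\in\mathcal P$ and $G'\in\mathcal G$.

Let $X=(X_1,X_2)$ have Bernoulli$(r)$ coordinates, and take $(X_1,Z)$ independent of $(X_2,C)$. Give $Z$ the law $P$ if $X_1=1$ and $P'$ otherwise. Give $C$ the law $G$ if $X_2=1$ and $G'$ otherwise. All the claims hold with $x_0=(1,1)$. ∎

### B.2 Proof for Lemma S.1

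On $\mathcal K_1$, the hazard $\lambda_1$ can take any value in $[\varepsilon/2,\varepsilon]$, since then $p_0\ge(1-\varepsilon)^2\ge h/(1-\varepsilon)$. Hence $(\varepsilon/4)v=q'-q''$ for some $q',q''\in\mathcal K_1$.

Let $F$ be a polynomial of degree at most $m$, and let $\|\cdot\|$ be the supremum norm on $\mathcal K_k$. Applying (P1) on the segments from any point of $\mathcal K_k$ to $q'$ and to $q''$ gives $\|\partial_{q'-q''}F\|\le4m^2\|F\|$. Equivalently, $\|2\delta\,\partial_vF\|\le\zeta\|F\|$. Iterating this bound in the finite Taylor expansion yields
$$\|\bar F-F\|\le(\cosh\zeta-1)\|F\|\le\zeta^2\|F\|.$$
Taking $F=R^j_p(\cdot)-R^j_p(p)$ proves (S.5).

Now fix $j$ and a segment in $\mathcal K_k$, and put
$$r=\frac{\varepsilon}{32m^2}\sqrt{\chi_k/\kappa_k}\le\delta\le\frac1{4m^2}.$$
For $t\in[r,1-r]$, let $f(u)=\bar R^j_{p^t}(p^u)-R^j_{p^t}(p^t)$. By (S.5), $|f|\le2\kappa_k$ on $[0,1]$, so (P1) gives $|f''|\le8m^4\kappa_k$. Also $f(t)\le\chi_k$, and $f(t\pm r)>0$ by (S.3). Taylor's theorem gives
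$$|\gamma(t)|=|f'(t)|\le\chi_k/r+4m^4\kappa_kr.$$
The polynomial $\gamma$ has degree at most $m$. By (P1) and $2m^2r\le\frac12$, the maximum of $|\gamma|$ on $[0,1]$ is at most twice its maximum on $[r,1-r]$. Substituting $r$ completes the proof. ∎

### B.3 Proof for Lemma S.2

Write $\Gamma=\Gamma_{k'}$ and $\omega=4\Gamma/(h\pi_{k+1})$. Since $\pi_j\bar L^j=\bar R^j-(1-\pi_j)\bar R^1$, the diagonal derivatives of $\bar L^j$ on $\mathcal K_{k'}$ are at most $2\Gamma/\pi_j$ in absolute value.

*Step 1: each cell's contribution depends almost only on its own hazard.* For $1\le j\le k$, put
$$d_{j,\lambda}=\lambda\bar\alpha_j+(1-\lambda)\bar\psi_j-\bar\psi_{j+1}.$$
The definition of $L^j$ gives
$$\bar L^j_p(q)-\bar L^{j+1}_p(q)=\sigma_j(p)\,d_{j,\lambda_j(p)}(q).\tag{S.8}$$
The set $\{p\in\mathcal K_{k'}:\lambda_j(p)=\lambda\}$ is convex, and $\sigma_j\ge h$ on it. Taking diagonal derivatives in (S.8) bounds the derivative of $d_{j,\lambda}$ along any segment in this set by $\omega$. Hence $d_{j,\lambda}$ varies by at most $\omega$ on the set.

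*Step 2: extrapolation to a forecast with no late survivors.* Choose hazards in $[0,\varepsilon_i]$ for the cells $k<i\le k'$ such that the probability of surviving all these cells is $\theta$. Let $p^{\rm early}$ be the resulting distribution on those cells, conditional on failure in one of them.

Fix $p\in\mathcal K_k$ and $j\le k$, and put $\lambda=\lambda_j(p)$. Let $p^{\rm late}$ be the probability vector on $\{0,\dots,k\}$ with hazard $\lambda$ in cell $j$, hazard $\varepsilon/2$ in cell $1$ if $j\ne1$, and zero hazard in the other cells. Define
$$q(s)=\sum_{i>k'}p_i^*e_i+\sigma_{k'}(p^*)\big\{(1-s)p^{\rm early}+s\,p^{\rm late}\big\}.$$
Both $q(\theta)$ and $q(1)$ satisfy the hazard constraints of $\mathcal K$. Their mass at the horizon is at least $(1-\varepsilon)^3\theta\ge h/(1-\varepsilon)$. By convexity, $q(s)\in\mathcal K_{k'}$ for $s\in[\theta,1]$, and its hazard in cell $j$ is $\lambda$.

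By Step 1, the polynomial
$$f(s)=d_{j,\lambda}(q(s))-d_{j,\lambda}(p)$$
is bounded by $\omega$ in absolute value on $[\theta,1]$. Its degree is at most $m$, so (P2) gives
$$|d_{j,\lambda}(q^\circ)-d_{j,\lambda}(p)|\le\Omega,\qquad q^\circ:=q(0),\tag{S.9}$$
with $\Omega=\rho(\theta)^{-m}\omega$. The forecast $q^\circ$ does not depend on $p$ or $j$.

There is a second valid choice of $\Omega$. By (S.2) and $(1+4\delta)^m\le2$,
$$|f(s)|\le6B(|s|+|1-s|)^m\qquad(s\in\mathbb C).$$
Apply (P3) with $t=i/m$ and $\cosh t\le e^{t^2/2}$. For $i\ge1$, the $i$th Chebyshev coefficient of $f$ has modulus at most $12Be^{-i^2/(2m)}$. Truncation at degree $n$ therefore changes $f$ on $[0,1]$ by at most $\xi=12mBe^{-n^2/(2m)}$. Applying (P2) to the truncation proves (S.9) with $\Omega=\rho(\theta)^{-n}(\omega+2\xi)$. Both choices satisfy $\Omega\ge\omega$.

*Step 3: the risk of the true forecast is almost affine.* Summing (S.8) over the cells $j,\dots,k$ and using (S.9), we obtain, for $p\in\mathcal K_k$ and $j\le k$,
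$$\big|\bar L^j_p(p)-\bar L^{k+1}_p(p)-\{\bar L^j_p(q^\circ)-\bar L^{k+1}_p(q^\circ)\}\big|\le k\Omega.$$
The expression in braces is affine in $p$.

For $j>k$, the function $\bar L^j_p(\cdot)$ is the same for every $p\in\mathcal K_k$. The diagonal derivative bound then shows that $\bar L^j_p(p)$ varies by at most $2\Gamma/\pi_j$ on $\mathcal K_k$. In particular, $\bar L^{k+1}_p(p)$ and each $\pi_j\bar L^j_p(p)$ with $j>k$ vary by at most $\Omega/2$. It follows that, for every $j\ge1$, the map $p\mapsto\bar R^j_p(p)$ is within $(k+1)\Omega$ of an affine function on $\mathcal K_k$.

*Step 4: all risk differences are small.* For $p,q\in\mathcal K_k$, take the segment $p^t=(1-t)q+tp$ and let $\mathcal E(t)=\bar R^j_{p^t}(p^t)$. Linearity in the true law gives
$$\bar R^j_p(q)-\bar R^j_p(p)=\mathcal E(0)+\mathcal E'(0)-\mathcal E(1)-\gamma(0).$$
Subtracting an affine function from $\mathcal E$ leaves the right side unchanged, and $\mathcal E$ has degree at most $m+1$. By Step 3 and (P1), the right side has absolute value at most
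$$\{2+2(m+1)^2\}(k+1)\Omega+\Gamma\le21m^2k\Omega.$$
By (S.5), removing the bars changes the left side by at most $2\zeta^2\kappa_k\le\kappa_k/2$. Therefore $\kappa_k\le42m^2k\Omega$.

Lemma S.1 gives $\omega\lesssim m^2\varepsilon_{k+1}^{-1}\sqrt{\chi_{k'}\kappa_{k'}}$. The two choices of $\Omega$ now yield (S.6) and (S.7). ∎

### B.4 Proof for Theorem 1

Suppose that (H) holds with $\zeta\le h/2$. Put $A=A_{k_*}\lesssim m^4$, so that $A_k\le A$ for $k\le k_*$.

First apply (S.6) to the $J$ successive blocks of $N$ cells, with $k'=k+N$ and $\theta=h_\varepsilon$. This is allowed because $(1-\varepsilon)^N\le h$. Using $\chi_{k'}\le\zeta^2\kappa_{k'}$, we obtain
$$\kappa_1\le\{A\zeta\rho(h_\varepsilon)^{-m}\}^J\kappa_{k_*}.\tag{S.10}$$

Next apply (S.6) with $k=k_*+i$, $k'=k+1$ and $\theta=1-2^{-i-1}\varepsilon$, for $i\ge0$. Here $A_k\le4^iA$ and $\rho(\theta)^{-1}\le8\cdot2^i/\varepsilon$, so
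$$\kappa_{k_*+i}\le A(8/\varepsilon)^m2^{(m+2)i}\sqrt{\chi_\infty\,\kappa_{k_*+i+1}}.$$
Iterate this inequality. After $n$ steps the remaining factor is $\kappa_{k_*+n}^{2^{-n}}\le(2B)^{2^{-n}}$, and this bound tends to one. Since $\sum_{i\ge0}2^{-i}=\sum_{i\ge0}i2^{-i}=2$,
$$\kappa_{k_*}\le16A^2(16/\varepsilon)^{2m}\chi_\infty.\tag{S.11}$$

Finally, (S.4) and Lemma S.1 give $\chi_\infty\le2(4/\varepsilon)^{m+1}\zeta^2\kappa_1$. Combine this with (S.10) and (S.11), and cancel $\kappa_1>0$. The result is
$$1\le\frac{128}\varepsilon\big(A\zeta\varrho^{-m}\big)^{J+2},\qquad\varrho=\left\{\frac{\varepsilon^3\rho(h_\varepsilon)^J}{1024}\right\}^{1/(J+2)}.$$
Since $A\zeta\lesssim m^6\delta$, this forces $\delta\ge c_4m^{-6}\varrho^m$, where $c_4>0$ is independent of $m$ and $\ell$.

Now take $\delta=cm^{-6}\varrho^m$ with $0<c<\min(c_4,\varepsilon h/64)$. Then $\zeta\le h/2$, so (H) must fail. Its failure supplies the required $P,Q,G$.

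For the last assertion, the displayed $\varrho$ approaches $\rho(h)$ if we first take $\varepsilon$ small and then $J$ large. Condition (S.1) then holds for all sufficiently large $M$. ∎

### B.5 Proof for Proposition S.1

Put
$$t_k=S_P(z_k),\qquad H_k=\mathbb P(Y\ge z_k)\ge h(1-g),$$
$$\lambda_k=P(I_k)/t_k,\qquad\tilde\lambda_k=\mathbb P(Y\in I_k,D=1)/H_k.$$
Then $\lambda_k\le M/K$. Independence gives
$$0\le H_k(\lambda_k-\tilde\lambda_k)=\mathbb P(Z\in I_k,\ z_k\le C<Z)\le Mg/K^2.\tag{S.12}$$
Taking expectations in (1) and completing squares,
$$\begin{aligned}R_{P,G}(Q)-R_{P,G}(P)={}&K\sum_kH_kw(s_k)(\mu_k-\tilde\lambda_k)^2-K\sum_kH_kw(t_k)(\lambda_k-\tilde\lambda_k)^2\\&+K\sum_kH_k\tilde\lambda_k^2\{w(t_k)-w(s_k)\}.\end{aligned}$$
The second term is $O(K^{-2})$ by (S.12). Since $t_k\ge h'$, the conditions on $w$ give $w(t_k)-w(s_k)\ge-\Lambda\Delta$, including when $s_k<h'$. The third term is therefore at least $-M^2\Lambda\Delta$.

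All summands in the first term are nonnegative. Let $d=\max_{0\le k\le K}|s_k-t_k|$, where $z_K=1$, and put $x=(h-h')d$. If $x>0$, let $k_0\ge1$ be the first index with $|s_{k_0}-t_{k_0}|\ge x$. For $k<k_0$ we have $s_k>h-x\ge h'$, so $w(s_k)\ge\frac12$. By (S.12) and the Cauchy–Schwarz inequality,
$$x\le\Big|\prod_{k<k_0}(1-\mu_k)-\prod_{k<k_0}(1-\lambda_k)\Big|\le\Big\{K\sum_{k<k_0}(\mu_k-\tilde\lambda_k)^2\Big\}^{1/2}+O(K^{-1}).$$
Thus the first term is at least $h(1-g)x^2/4-O(K^{-2})$. This also holds when $x=0$.

Finally, $S_Q$ is monotone and $S_P$ is $M$-Lipschitz on $[0,1]$, so $\Delta\le d+M/K$. Hence $d^2\ge\Delta^2/2-M^2/K^2$, which completes the proof. ∎

### B.6 Proof for Theorem 2

The Chebyshev factor in (3) is at least one on $[0,h']$ and at most one in absolute value on $[h',1]$. Hence $w$ is nondecreasing on $[0,h']$, and $|w'|\le\Lambda:=1/W$ on $[h',1]$.

Let $m\ge4$ and $0\le u\le h/m$. The argument of $T_{m-2}$ equals $(1+\theta)/(1-\theta)$, where
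$$\theta=\frac{h'-u}{1-u}\ge h-\frac{2h}m.$$
Because $\log\rho$ is Lipschitz on $[h/2,h]$, (P2) shows that the Chebyshev factor is at least a constant multiple of $\rho(h)^{-m}$. Integrating over $[0,h/m]$ gives $\Lambda\lesssim m^2\rho(h)^m$.

For large $m$ we have $\Lambda\le\frac12$, so $\frac12\le w\le2$ on $[h',1]$. Take $K\ge1/\Lambda$. If $R_{P,G}(Q)\le R_{P,G}(P)$, Proposition S.1 gives $m^{-2}\Delta^2\lesssim\Lambda\Delta+\Lambda^2$. Thus
$$\Delta\lesssim m^2\Lambda\lesssim m^4\rho(h)^m.$$
Theorem 1 gives $\beta_m\ge cm^{-6}\varrho^m/\sqrt2$, and (4) follows. ∎

### B.7 Proof for Theorem 3

*Upper bound.* Choose $h'<h$ with $-\log(1-h')>h$, and let $m=\lfloor h^{-1}\log(1/\eta)\rfloor$. The weight of the risk-set loss is increasing, with
$$w'(s)=m(m-1)s(1-s)^{m-2}.$$
For small $\eta$, it satisfies the conditions of Proposition S.1 with $\Lambda=m^2(1-h')^{m-2}=o(\eta)$.

Take $K=\lceil c_5/\eta\rceil$, with $c_5$ sufficiently large. Whenever $\|S_Q-S_P\|_2\ge\eta$, the excess risk is at least a positive constant times $\eta^2$. At most $m/2$ bins contain two or more draws, so (2) is bounded in absolute value by $Km$. The ratio of excess risk to $\|\ell\|_\infty$ is therefore at least a constant times $\eta^3/\log(1/\eta)$. This exceeds $\eta^a$ for small $\eta$.

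*Lower bound.* Put $x=(1-h)/\{9(a+1)h\}$ and $t_\varepsilon=\log\{1/\rho(h_\varepsilon)\}$. As $\varepsilon\to0$,
$$t_\varepsilon^2\longrightarrow4\operatorname{artanh}^2\sqrt h\le\frac{4h}{1-h}.$$
The limit of $1/(2xt_\varepsilon^2)$ is thus at least $9(a+1)/8$. We can therefore fix a small $\varepsilon$ and a number $y\in(0,1)$ such that
$$b:=\frac{y^2}{2xt_\varepsilon^2}-y>a.$$
Choose $J$ with $J(1-y)>a$, and let $M_1=16(JN+2)\varepsilon$.

Suppose that (5) holds with $m\le x\log(1/\eta)$ along a sequence $\eta\to0$. Normalize $B=1$ and set $\delta=2\eta$. Then (H) holds, and $\zeta=\eta^{1-o(1)}\le h/2$ for small $\eta$. The set $\mathcal K_1$ contains two vectors whose masses at the horizon differ by $\varepsilon/4\ge\delta$. Hence (5) gives $\kappa_1\ge\eta^a$.

Apply (S.7) to each of the $J$ blocks, with $\theta=h_\varepsilon$ and $n=\lfloor y\log(1/\eta)/t_\varepsilon\rfloor$. Since $A_k=\eta^{-o(1)}$ and $\chi_{k'}\le\zeta^2\kappa_{k'}$,
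$$\kappa_k\le\eta^{1-y-o(1)}\kappa_{k+N}+\eta^{b-o(1)}.$$
Iterating and using $\kappa_{k_*}\le2$ gives
$$\eta^a\le\kappa_1\le\eta^{J(1-y)-o(1)}+\eta^{b-o(1)}.$$
Both exponents on the right exceed $a$ for small $\eta$, which is a contradiction. ∎
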